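# Following Perturbed Leaders For Near-Minimal Triangulations of the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest number $\tau(n)$ of simplices in a triangulation of the $n$-dimensional cube. Up to exponential factors, the known lower bounds grow like $n^{n/2}$ and the known constructions grow like $n^n$. We show that $n^{n/2}$ is the correct order. Our construction treats the vertices of the cube as arms, perturbs their costs at random, and keeps a simplex whenever $n+1$ arms can tie for the lead. By adapting the analysis of Follow the Perturbed Multiple Leaders (Falck and Orton, 2022), we prove that it has at most $\pi^n\sqrt{n!/(n+1)}$ simplices in expectation. The best previous bound was $\mathcal O(0.816^n\,n!)$. Next, we raise the best lower bound by an exponential factor, so that $\pi/e-o(1)\le \tau(n)^{1/n}/\sqrt n\le \pi/\sqrt e+o(1)$. Finally, we extend the construction to products of polytopes and to cubical complexes.

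## 1 Introduction

Cutting a polytope into few simplices is a classical problem of discrete geometry. A *triangulation* of an $n$-dimensional polytope $P$ is a collection of $n$-simplices, spanned by vertices of $P$, which cover $P$ and of which any two meet in a common (possibly empty) face. Its *size* is the number of these simplices, and $\tau(P)$ denotes the smallest possible size.

This paper is about the cube $P=[0,1]^n$, for which the problem goes back to Mara (1976). Small triangulations of the cube matter in several places:

1. Fixed-point computation (Todd, 1976): Simplicial algorithms pivot through a triangulated grid. The number of simplices per grid cube is one of the traditional measures of its efficiency.
2. Piecewise linear interpolation: A triangulation extends data on the corners of a grid cell to a continuous function, with one linear piece per simplex.
3. Convex hull algorithms (Avis et al., 1997): Algorithms which remove degeneracy by perturbation triangulate the faces of their input. Each cubical face then costs at least as much as its smallest triangulation.

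The *simplexity of the cube* is
$$\tau(n):=\tau([0,1]^n).$$
Sorting the coordinates cuts the cube into $n!$ simplices. On the other side, Hadamard's inequality shows that a simplex in the cube has volume at most $2^{-n}H_n$, where
$$H_n:=\frac{(n+1)^{(n+1)/2}}{n!}.$$
Together these give
$$\tfrac12\, n\ln n-\mathcal O(n)\le\ln\tau(n)\le n\ln n .$$
Which end is the truth? In particular, is $\rho:=\lim_n(\tau(n)/n!)^{1/n}$ positive or zero? As far as we know, earlier work has changed only the terms of order $n$ and leaves both questions open (see Orden and Santos, 2003; Zong, 2005).

### 1.1 Contributions

**Upper bound:** We give a randomized construction showing that, for every $n\ge1$,
$$\tau(n)\le\pi^n\sqrt{\frac{n!}{n+1}} .$$
This answers both questions: $\ln\tau(n)=\frac12n\ln n+\mathcal O(n)$, and $\rho=0$. The triangulations we obtain are regular.

**Lower bound:** We prove that $\tau(n)\ge(\pi/e-o(1))^n\,n^{n/2}$. This exceeds the best previous bound by a factor of roughly $1.155^n$. It holds even if the simplices may overlap and may have their vertices anywhere in the cube. Our two bounds determine $\tau(n)^{1/n}$ up to a factor of $\sqrt e+o(1)$. We do not close this last gap.

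**Other polytopes:** The standard triangulation of a product of simplices of dimensions $d_1,\dots,d_k$ has size $M=n!/(d_1!\cdots d_k!)$, where $n=\sum_i d_i$. We show that the minimum is always $\sqrt{M/(n+1)}$ up to a factor between $1$ and $\pi^n$. We also treat powers of a fixed polytope, and cubical complexes.

**Techniques:** Falck and Orton (2022) extend Follow the Perturbed Leader (Kalai and Vempala, 2005) to an algorithm, **FPML**, which plays the $B$ best arms under randomly perturbed costs. It can miss the next leader only when $B+1$ arms are nearly tied. Their key observation (their Lemma 4) is that, once the level of the tie is fixed, the leaders behave independently. The probability of a near-tie is therefore a product with one small factor per leader, and is at most $\varepsilon^B$ for noise of scale $1/\varepsilon$.

We use this idea with $B$ equal to the dimension. If the arms are points of $\mathbb R^n$ and costs are linear, then the sets of $n+1$ arms which can tie for the lead form a triangulation. Showing that many-way ties are rare thus amounts to showing that this triangulation is small. The product over leaders becomes an exact formula, which we sum with the Cauchy–Binet identity.

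### 1.2 Relation to prior work

The values $\tau(n)=1,2,5,16,67,308,1493$ are known for $n\le7$ (see Hughes and Anderson, 1996). Early general constructions, such as that of Sallee (1984), save a constant factor over $n!$. Haiman (1991) showed that $\tau(n)/n!$ is submultiplicative, so that $\rho$ exists and each small example bounds it from above. Orden and Santos (2003) refined his product construction to reach $\mathcal O(0.816^n n!)$, the best upper bound we are aware of. These methods amplify an example of fixed dimension, and so save only an exponential factor.

The known asymptotic lower bounds all have the form $(c-o(1))^n/H_n$.

| Source | $c$ | Applies to |
|---|---|---|
| Hadamard's inequality | $2$ | covers by arbitrary simplices in the cube |
| Smith (2000) | $\sqrt6$ | covers by simplices spanned by cube vertices |
| Glazyrin (2012) | $e$ | dissections into simplices spanned by cube vertices |
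| Theorem 5 | $\pi$ | covers by arbitrary simplices in the cube |

In this notation our upper bound has $c=\pi\sqrt e$. Our lower bound follows Smith in measuring simplices with a non-uniform volume, and follows Glazyrin in using a form of Hadamard's inequality which is sensitive to unbalanced coordinates. It also uses Maurey's sampling argument (Pisier, 1981). Lower bounds from linear programming were given by Bliss and Su (2005) for cubes, and by Seacrest and Su (2018) for products of simplices.

Several ingredients of the upper bound are standard. Gumbel noise is known to turn the perturbed leader into a sample from exponential weights (Yellott, 1977). A near-tie bound for exponential shifts also appears in graph decomposition (Miller et al., 2015). Our change of variables resembles the one used to count Poisson–Delaunay simplices (Schneider and Weil, 2008). A similar square root of a normalized volume arises when counting real zeros of random polynomial systems (Shub and Smale, 1993; Edelman and Kostlan, 1995).

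## 2 Triangulating with Perturbed Multiple Leaders

Let $V\subset\mathbb R^n$ be a finite set whose affine hull is $\mathbb R^n$. We call its elements *arms*. A vector $x\in\mathbb R^n$ gives arm $v$ the cost $\langle x,v\rangle$. Given perturbations $p:V\to\mathbb R$, the set of *leaders* at $x$ is
$$L(x):=\operatorname*{arg\,min}_{v\in V}\ \big(\langle x,v\rangle-p(v)\big).$$
We use the following standard facts (De Loera et al., 2010, Chapter 2).

- The polytopes $\operatorname{conv}L(x)$, for $x\in\mathbb R^n$, form a polyhedral subdivision of $\operatorname{conv}V$.
- If every $L(x)$ is affinely independent, this subdivision is a triangulation with vertices in $V$. Such triangulations are called *regular*.
- On a face $F$ of $\operatorname{conv}V$, the subdivision restricts to the one defined by $p$ on $V\cap F$.

The choice of $p$ matters. The usual deterministic choice ranks the arms and lets each perturbation dominate all later ones. On the cube, this cones the first vertex over the $n$ facets which miss it and then recurses, so it always produces $n!$ simplices. Independent perturbations of a common scale do much better.

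### 2.1 Generalizing the near-tie bound

We use Gumbel perturbations. They have the same upper tail, to first order, as the exponential perturbations of **FPML**, and they make the calculation exact.

> **Algorithm 1: Leader-Triangulation$(V)$**
>
> **Require:** a finite set $V$ which affinely spans $\mathbb R^n$.
>
> 1. For each $v\in V$, draw $E_v\sim\mathrm{Exp}(1)$ independently and set $p(v)\leftarrow-\ln E_v$.
> 2. Let $\mathcal T$ be the family of sets $S\subseteq V$ such that $|S|=n+1$ and $S=L(x)$ for some $x\in\mathbb R^n$.
> 3. Output the simplices $\operatorname{conv}S$ for $S\in\mathcal T$.

To state the guarantee, define the exponential weights distribution on $V$ by
$$\mu_x(v):=\frac{e^{-\langle x,v\rangle}}{Z(x)},\qquad Z(x):=\sum_{u\in V}e^{-\langle x,u\rangle}.$$
Write $\operatorname{Cov}(w)$ for the covariance matrix of a distribution $w$ on $\mathbb R^n$, and let
$$J(V):=\int_{\mathbb R^n}\sqrt{\det\operatorname{Cov}(\mu_x)}\,dx .$$
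In statistics, $J(V)$ is the normalizing constant of the Jeffreys prior for the family $(\mu_x)$.

**Theorem 1.** *Algorithm 1 almost surely outputs a regular triangulation of $\operatorname{conv}V$ with vertices in $V$, and*
$$\mathbb E|\mathcal T|\le J(V)\sqrt{\frac{n!}{n+1}} .$$
*In particular, $J(\{0,1\}^n)=\pi^n$, and so*
$$\tau(n)\le\pi^n\sqrt{\frac{n!}{n+1}} .$$

The proof has three steps. For points $v_0,\dots,v_n$, let $D(v_0,\dots,v_n)$ be the absolute value of the determinant of the matrix with rows $(1,v_j)$. This is $n!$ times the volume of their convex hull. We also write $D(S)$ when $S=\{v_0,\dots,v_n\}$.

The first step finds the probability that a given set of arms can share the lead. An affinely independent set $S$ of $n+1$ arms is tied at exactly one cost vector $x$ and one level $t$. With $(t,x)$ fixed, the arms decouple: each arm of $S$ contributes the density of landing at level $t$, and each other arm contributes the probability of staying behind. Integrating out $t$ leaves one factor per leader.

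**Lemma 2.** *For every affinely independent $S\subseteq V$ with $|S|=n+1$,*
$$\mathbb P[S\in\mathcal T]=n!\,D(S)\int_{\mathbb R^n}\prod_{v\in S}\mu_x(v)\,dx .$$
*Consequently, with $v_0,\dots,v_n$ drawn independently from $\mu_x$,*
$$\mathbb E|\mathcal T|=\frac1{n+1}\int_{\mathbb R^n}\mathbb E\big[D(v_0,\dots,v_n)\big]\,dx. \tag{1}$$

The second step bounds the random determinant in (1) through its second moment, which is given by a classical identity.

**Lemma 3.** *For every probability distribution $w$ on a finite set $V\subset\mathbb R^n$,*
$$\sum_{S\subseteq V,\ |S|=n+1}D(S)^2\prod_{v\in S}w(v)=\det\operatorname{Cov}(w).$$

This is where the square root comes from. Adding up the volumes of the simplices of $\mathcal T$ involves the second moment of $D$, whereas counting them involves only the first.

The last step is to evaluate $J$ for the cube. There the coordinates are independent under $\mu_x$, and each contributes a factor $\int_0^1(q(1-q))^{-1/2}dq=\pi$. Full proofs of all results are in the appendix.

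**Probabilistic guarantees:** By Markov's inequality, a single run of Algorithm 1 is within a factor $1/\delta$ of the bound in Theorem 1 with probability at least $1-\delta$.

**Comments on the perturbations:** Rescaling $p$ does not change $\mathcal T$, so there is no parameter $\varepsilon$ to tune. The exponential perturbations of **FPML** also work, with the bound multiplied by $e^{n+1}$ (see the remark after the proof of Lemma 2).

**Small dimensions:** For the cube, the integral in Lemma 2 equals $\prod_i\frac{(k_i-1)!\,(n-k_i)!}{n!}$, where $k_i$ counts the members of $S$ whose $i$th coordinate is $1$. For $n=2$, each triangle appears with probability $1/2$. For $n=3$, each of the two regular tetrahedra appears with probability $1/18$, so $\mathbb E|\mathcal T|=6-\frac19$. The gain appears in higher dimensions: the bound of Theorem 1 is below $0.816^n n!$ for all $n\ge34$.

**Tightness of the analysis:** Passing to the second moment loses only a subexponential factor.

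**Proposition 4.** *For $V=\{0,1\}^n$,*
$$\mathbb E|\mathcal T|\ge\sqrt{\frac{n!}{n+1}}\ \prod_{m=1}^n2\arctan\frac{\sqrt m}2\ =\ \pi^n\sqrt{\frac{n!}{n+1}}\ e^{-\mathcal O(\sqrt n)} .$$

## 3 Lower bounds for arbitrary covers

The integral which produced the factor $\pi^n$ in Theorem 1 also produces it in a lower bound.

**Theorem 5.** *If $[0,1]^n$ is the union of $N$ simplices, then*
$$N\ge\frac{\pi^n}{H_n}\,e^{-\mathcal O(n^{6/7}\ln n)}=\Big(\frac\pi e-o(1)\Big)^n n^{n/2}.$$
*In particular,*
$$\frac\pi e\le\liminf_{n\to\infty}\frac{\tau(n)^{1/n}}{\sqrt n}\le\limsup_{n\to\infty}\frac{\tau(n)^{1/n}}{\sqrt n}\le\frac\pi{\sqrt e}.$$

The idea is to weight the cube by the density $\prod_i(z_i(1-z_i))^{-1/2}$, which has total mass $\pi^n$, and to show that no simplex carries much more mass than $H_n$. The difficulty is that this density varies greatly within one simplex. We therefore first prove a volume bound for every *subset* of a simplex, in terms of the centroid of that subset.

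**Lemma 6.** *Let $\sigma\subseteq[0,1]^n$ be a simplex. Let $Q\subseteq\sigma$ be a measurable set of positive volume with centroid $y$. Then*
$$\operatorname{vol}(Q)\le H_n\prod_{i=1}^n\sqrt{y_i(1-y_i)} .$$

We then cover each simplex by subexponentially many pieces. On each piece, a slightly smoothed version of the density varies by only a subexponential factor.

**Lemma 7** (Maurey)**.** *For every integer $k\ge1$, each simplex in $[0,1]^n$ is a union of at most $(n+1)^k$ compact convex sets of Euclidean diameter at most $\sqrt{n/k}$.*

**Comment on the bound:** Theorem 1 produces regular triangulations, while Theorem 5 applies to all covers. The two bounds therefore also hold for each intermediate version of the problem, such as dissections or triangulations with additional vertices.

## 4 Generalized bounds for products of polytopes

The quantity $J$ is multiplicative under Cartesian products, so Theorem 1 applies well beyond the cube. Write $\Delta^d:=\operatorname{conv}\{0,e_1,\dots,e_d\}$.

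**Theorem 8.**

*(a) Let $d_1,\dots,d_k\ge1$, $n=\sum_i d_i$ and $M=n!/(d_1!\cdots d_k!)$. Then*
$$\sqrt{\frac M{n+1}}\ \le\ \tau(\Delta^{d_1}\times\dots\times\Delta^{d_k})\ \le\ \pi^n\sqrt{\frac M{n+1}} .$$

*(b) Let $P$ be a polytope of dimension $d\ge1$, and let $n=dk$. Then $\ln\tau(P^k)=\frac12n\ln n+\mathcal O(n)$, where the implied constant depends only on $P$.*

Part (a) is uniform in the dimensions of the factors. Whenever $M$ is superexponential in $n$, it shows that the minimum size is $M^{1/2+o(1)}$. Some such condition is needed, since every triangulation of a product of two simplices has size exactly $M$.

## 5 Connections to other problems

Applications usually require many cubes to be triangulated so that they agree on shared faces. For the grid $\mathbb Z^n$, it is enough to reflect one triangulation of the cube repeatedly in its facets. This gives a periodic triangulation of $\mathbb R^n$ with at most $\pi^n\sqrt{n!/(n+1)}$ simplices in each unit cube. Algorithm 1 also handles complexes with no such symmetry, because its randomness is attached to the vertices.

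### 5.1 Cubical complexes

A *pure cubical complex* of dimension $n$ is a finite union of $n$-cubes, glued by isometries of faces, in which any two cubes meet in a common (possibly empty) face.

**Proposition 9.** *A pure cubical complex with $m$ cubes of dimension $n$ has a simplicial subdivision with no new vertices and at most $m\,\pi^n\sqrt{n!/(n+1)}$ simplices of dimension $n$. In particular, the $n$-torus has a simplicial triangulation with $3^n$ vertices and at most $(3\pi)^n\sqrt{n!/(n+1)}$ facets.*

For comparison, the tori of Kühnel and Lassmann (1988) have only $2^{n+1}-1$ vertices, but have $(2^{n+1}-1)\,n!$ facets.

## 6 Conclusion

Many-way ties among perturbed leaders are rare. In online learning this gives better regret for a larger budget. We showed that it also gives triangulations of the cube with $n^{n/2}e^{\mathcal O(n)}$ simplices, which is optimal up to the exponential factor.

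Three questions remain. (a) **The constant:** Does $\tau(n)^{1/n}/\sqrt n$ converge, and to what? Our gap of $\sqrt e$ per dimension is the gap between the root mean square determinant $\sqrt{n!}$ of a random sign matrix and Hadamard's bound $n^{n/2}$. By Proposition 4, a sharper estimate of $\mathbb E|\mathcal T|$ cannot close it. (b) **Explicit constructions:** Algorithm 1 uses $2^n$ random numbers. Is there a triangulation of comparable size in which a pivot takes time polynomial in $n$? (c) **Covers:** Can overlapping simplices save an exponential factor over triangulations?

---

## A Section 2: Triangulating with Perturbed Multiple Leaders

**Proof of Lemma 2.** Put $h(v):=-p(v)=\ln E_v$. These variables are independent. Each has tail $\mathbb P[h(v)>s]=\exp(-e^s)$ and density $e^s\exp(-e^s)$.

The linear map
$$(t,x)\mapsto\big(t-\langle x,v\rangle\big)_{v\in S}$$
of $\mathbb R^{n+1}$ has absolute determinant $D(S)>0$. Hence there is a unique pair $(t,x)$ with $\langle x,v\rangle+h(v)=t$ for all $v\in S$. This pair is a function of $(h(v))_{v\in S}$, and its density is
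$$D(S)\prod_{v\in S}e^{t-\langle x,v\rangle}\exp\big(-e^{t-\langle x,v\rangle}\big).$$

We have $S\in\mathcal T$ if and only if $h(u)>t-\langle x,u\rangle$ for every $u\notin S$. By independence, the probability of this event given $(t,x)$ is $\prod_{u\notin S}\exp(-e^{t-\langle x,u\rangle})$. Therefore
$$\mathbb P[S\in\mathcal T]=D(S)\int_{\mathbb R^n}\Big(\prod_{v\in S}e^{-\langle x,v\rangle}\Big)\int_{\mathbb R}e^{(n+1)t}\exp\big(-e^tZ(x)\big)\,dt\,dx .$$
The substitution $r=e^tZ(x)$ shows that the inner integral is $n!/Z(x)^{n+1}$. This proves the first formula.

Next we check that almost surely every $L(x)$ is affinely independent. For each affinely dependent $U\subseteq V$, fix coefficients $(a_v)_{v\in U}$, not all zero, with $\sum a_v=0$ and $\sum a_vv=0$. If $U\subseteq L(x)$ for some $x$, then $\sum a_vh(v)=0$. This has probability zero, and there are only finitely many sets $U$.

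So $\mathbb E|\mathcal T|$ is the sum of the first formula over all affinely independent $S$. Each such $S$ corresponds to $(n+1)!$ ordered tuples, and all other tuples have $D=0$. This gives (1). ∎

*Remark.* If instead $p(v)\sim\mathrm{Exp}(1)$, then $h(v)$ has tail $\max(1-e^s,0)\le\exp(-e^s)$ and density $e^s\mathbf 1[s\le0]\le e\cdot e^s\exp(-e^s)$. The same calculation then bounds $\mathbb P[S\in\mathcal T]$ by $e^{n+1}$ times the expression in Lemma 2.

**Proof of Lemma 3.** Let $A$ be the matrix with rows $\sqrt{w(v)}\,(1,v)$ for $v\in V$. By the Cauchy–Binet identity, the left-hand side equals $\det(A^\top A)$. If $y$ is the mean of $w$, then
$$A^\top A=\begin{pmatrix}1&y^\top\\ y&\mathbb E_w[vv^\top]\end{pmatrix}.$$
The determinant of this matrix is $\det(\mathbb E_w[vv^\top]-yy^\top)=\det\operatorname{Cov}(w)$. ∎

**Proof of Theorem 1.** The proof of Lemma 2 showed that almost surely every $L(x)$ is affinely independent. The output is therefore a regular triangulation.

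Let $v_0,\dots,v_n$ be independent samples from $\mu_x$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\mathbb E[D(v_0,\dots,v_n)]\le\sqrt{\mathbb E[D(v_0,\dots,v_n)^2]}=\sqrt{(n+1)!\,\det\operatorname{Cov}(\mu_x)} .$$
Substituting into (1) gives
$$\mathbb E|\mathcal T|\le\frac{\sqrt{(n+1)!}}{n+1}\,J(V)=J(V)\sqrt{\frac{n!}{n+1}} .$$

Now let $V=\{0,1\}^n$. Under $\mu_x$ the coordinates are independent Bernoulli variables with means $q_i=1/(1+e^{x_i})$. Hence $\det\operatorname{Cov}(\mu_x)=\prod_iq_i(1-q_i)$. The map $x_i\mapsto q_i$ is a bijection from $\mathbb R$ to $(0,1)$ with $|dq_i/dx_i|=q_i(1-q_i)$. Therefore
$$J(\{0,1\}^n)=\left(\int_0^1\frac{dq}{\sqrt{q(1-q)}}\right)^n=\pi^n .$$
With positive probability $|\mathcal T|\le\mathbb E|\mathcal T|$, which gives the bound on $\tau(n)$. ∎

The next proof and the proof of Theorem 5 use the following integral. For $\eta>0$, writing $q(1-q)+\eta^2=(\frac14+\eta^2)-(q-\frac12)^2$ gives
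$$\int_0^1\frac{dq}{\sqrt{q(1-q)+\eta^2}}=2\arctan\frac1{2\eta}=\pi-2\arctan(2\eta)\ge\pi-4\eta. \tag{2}$$

**Proof of Proposition 4.** Fix $x$, and let $q_i$ be as above. The matrix with rows $(1,v_j)$ has columns $\mathbf 1,c_1,\dots,c_n\in\mathbb R^{n+1}$. The entries of the $c_i$ are all independent, and those of $c_i$ are Bernoulli$(q_i)$.

Let $W_i$ be a subspace of dimension $i$ which contains $\mathbf 1,c_1,\dots,c_{i-1}$, chosen as a function of these columns. It is their span whenever they are linearly independent. Let $R_i$ be the distance from $c_i$ to $W_i$. Then
$$D(v_0,\dots,v_n)=\sqrt{n+1}\,\prod_{i=1}^nR_i ,$$
where both sides vanish if the columns are dependent.

Condition on $c_1,\dots,c_{i-1}$, and put $m=n+1-i$ and $s=q_i(1-q_i)$. Let $\Pi$ be the orthogonal projection onto $W_i^\perp$, so that $\operatorname{tr}\Pi=\sum_{j,l}\Pi_{jl}^2=m$. Since $\mathbf 1\in W_i$, we have $R_i^2=\xi^\top\Pi\xi$ for $\xi=c_i-q_i\mathbf 1$. The entries of $\xi$ are independent, with mean $0$, variance $s$ and fourth moment $s(1-3s)$. Hence $\mathbb E[R_i^2]=ms$, and
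$$\operatorname{Var}(R_i^2)=2s^2\sum_{j\ne l}\Pi_{jl}^2+s(1-4s)\sum_j\Pi_{jj}^2\le ms .$$
Hölder's inequality now gives
$$\mathbb E[R_i]\ge\frac{\mathbb E[R_i^2]^{3/2}}{\mathbb E[R_i^4]^{1/2}}\ge\frac{(ms)^{3/2}}{\sqrt{m^2s^2+ms}}=\frac{\sqrt m\,s}{\sqrt{s+1/m}} .$$

This bound does not depend on the columns we conditioned on. So $\mathbb E[D]$ is at least $\sqrt{n+1}$ times the product of these bounds over $i$. Insert this into (1), substitute $|dx_i|=dq_i/(q_i(1-q_i))$, and apply (2) with $\eta=m^{-1/2}$. We obtain
$$\mathbb E|\mathcal T|\ge\frac{1}{\sqrt{n+1}}\prod_{m=1}^n\Big(\sqrt m\cdot2\arctan\frac{\sqrt m}2\Big).$$
Each factor $2\arctan(\sqrt m/2)$ lies between $\max(0.9,\ \pi-4/\sqrt m)$ and $\pi$. Their product is therefore $\pi^ne^{-\mathcal O(\sqrt n)}$. ∎

## B Section 3: Lower bounds for arbitrary covers

**Proof of Lemma 6.** Since $Q$ has positive volume, $\sigma$ is $n$-dimensional. Let $v_0,\dots,v_n$ be its vertices, let $D=n!\operatorname{vol}(\sigma)$, and let $\lambda_0(z),\dots,\lambda_n(z)$ be the barycentric coordinates of $z\in\sigma$. Put $w_j:=\lambda_j(y)$. This is the average of $\lambda_j$ over $Q$, so $w_j>0$.

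We evaluate $\int_{\mathbb R_+^{n+1}}\exp(-\sum_ju_j/w_j)\,du$ in two ways. Directly, it equals $\prod_jw_j$. Alternatively, write $u=r\lambda$ with $r=\sum_ju_j$ and integrate over $r$. This gives the identity
$$\prod_jw_j=\frac1{\operatorname{vol}(\sigma)}\int_\sigma\Big(\sum_j\frac{\lambda_j(z)}{w_j}\Big)^{-(n+1)}dz .$$
The average of $\sum_j\lambda_j/w_j$ over $Q$ is $n+1$. Restricting the integral to $Q$ and applying Jensen's inequality, we get
$$\prod_jw_j\ge\frac{\operatorname{vol}(Q)}{\operatorname{vol}(\sigma)}\,(n+1)^{-(n+1)}. \tag{3}$$

Now view $w$ as a distribution on the vertices of $\sigma$, with mean $y$. The $i$th coordinate takes values in $[0,1]$, so its variance is at most $y_i(1-y_i)$. By Lemma 3 and Hadamard's inequality for positive semidefinite matrices,
$$D^2\prod_jw_j=\det\operatorname{Cov}(w)\le\prod_iy_i(1-y_i). \tag{4}$$

Finally, $\prod_jw_j\le(n+1)^{-(n+1)}$ by the AM–GM inequality. Combining this with (3) and (4),
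$$\operatorname{vol}(Q)\le\frac{(n+1)^{n+1}}{n!}\Big(D\prod_j\sqrt{w_j}\Big)\prod_j\sqrt{w_j}\le\frac{(n+1)^{(n+1)/2}}{n!}\prod_i\sqrt{y_i(1-y_i)} .\qquad∎$$

**Proof of Lemma 7.** Let $z$ be a point of the simplex $\sigma$. Draw $k$ vertices independently, with probabilities given by the barycentric coordinates of $z$, and let $\bar v$ be their average. Each coordinate of a single draw has variance at most $1/4$, so $\mathbb E\|\bar v-z\|_2^2\le n/(4k)$.

Hence $z$ is within distance $\frac12\sqrt{n/k}$ of one of the at most $(n+1)^k$ possible averages. The required sets are the intersections of $\sigma$ with the closed balls of this radius around those averages. ∎

**Proof of Theorem 5.** Fix $\eta\in(0,\frac12]$ and an integer $k\ge1$. Define
$$f(z):=\prod_{i=1}^n\big(z_i(1-z_i)+\eta^2\big)^{-1/2}.$$
By (2), the integral of $f$ over the cube is at least $(\pi-4\eta)^n$. On the cube, every partial derivative of $\ln f$ has absolute value at most $1/(2\eta^2)$.

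Apply Lemma 7 to each of the $N$ simplices. This covers the cube by at most $N(n+1)^k$ compact convex pieces. Let $Q$ be a piece of positive volume, and let $y\in Q$ be its centroid. For every $z\in Q$,
$$\ln f(z)-\ln f(y)\le\frac{\|z-y\|_1}{2\eta^2}\le\frac{\sqrt n\,\|z-y\|_2}{2\eta^2}\le\frac n{2\eta^2\sqrt k}.$$
Lemma 6 gives $f(y)\operatorname{vol}(Q)\le H_n$. Hence
$$\int_Qf\le H_n\exp\Big(\frac n{2\eta^2\sqrt k}\Big).$$
Pieces of volume zero contribute nothing. Summing over all pieces,
$$N\ge\frac{(\pi-4\eta)^n}{H_n\,(n+1)^k}\exp\Big(-\frac n{2\eta^2\sqrt k}\Big).$$

Take $\eta=\frac12n^{-1/7}$ and $k=\lceil n^{6/7}\rceil$. Then $\eta n$, $k\ln(n+1)$ and $n/(\eta^2\sqrt k)$ are all $\mathcal O(n^{6/7}\ln n)$, which proves the first inequality.

By Stirling's formula, $H_n^{-1/n}=(1+o(1))\sqrt n/e$ and $(n!)^{1/(2n)}=(1+o(1))\sqrt{n/e}$. The remaining statements follow from these estimates and Theorem 1. ∎

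## C Section 4: Generalized bounds for products of polytopes

We first collect the properties of $J$ that we need.

**Lemma 10.** *Let $V\subset\mathbb R^d$ and $V'\subset\mathbb R^{d'}$ be finite and affinely spanning.*

1. *$J(V\times V')=J(V)J(V')$.*
2. *If $|V|=d+1$, then $J(V)=J_d:=\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$. Moreover $J_d\le\pi^d/\sqrt{d!}$.*
3. *In general, $J(V)\le\binom{|V|}{d+1}J_d<\infty$.*

**Proof.** (1) We have $\mu_{(x,x')}=\mu_x\otimes\mu_{x'}$. The covariance matrix is block diagonal, so the integral factors.

(2) Replacing $V$ by $AV+b$, with $A$ invertible, leaves $J$ unchanged, as the substitution $x\mapsto A^\top x$ shows. So we may take $V=\{0,e_1,\dots,e_d\}$. Put $\lambda_0=\mu_x(0)$ and $\lambda_j=\mu_x(e_j)$. The map $x\mapsto(\lambda_1,\dots,\lambda_d)$ is a diffeomorphism onto the interior of $\Delta^d$, with derivative $-\operatorname{Cov}(\mu_x)$. By Lemma 3, $\det\operatorname{Cov}(\mu_x)=\prod_{j=0}^d\lambda_j$. Hence $J(V)$ is the Dirichlet integral
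$$\int_{\Delta^d}\prod_{j=0}^d\lambda_j^{-1/2}\,d\lambda=\frac{\Gamma(1/2)^{d+1}}{\Gamma(\frac{d+1}2)}=J_d .$$
Let $a_d=J_d\sqrt{d!}$. Then $a_1=\pi$ and $a_2=2\sqrt2\,\pi<\pi^2$. For $d\ge1$,
$$\frac{a_{d+2}}{a_d}=2\pi\sqrt{\frac{d+2}{d+1}}\le\sqrt6\,\pi<\pi^2 .$$
So $a_d\le\pi^d$ by induction.

(3) For an affinely independent $S\subseteq V$ of size $d+1$, let $\mu_x^S$ be the exponential weights distribution on $S$ alone. Then $\mu_x(v)\le\mu^S_x(v)$ for $v\in S$. Applying Lemma 3 to $\mu_x$ and then to each $\mu_x^S$,
$$\sqrt{\det\operatorname{Cov}(\mu_x)}\le\sum_SD(S)\prod_{v\in S}\sqrt{\mu_x(v)}\le\sum_S\sqrt{\det\operatorname{Cov}(\mu_x^S)} .$$
Now integrate over $x$ and use (2). ∎

**Proof of Theorem 8.** (a) By Lemma 10, the vertex set of the product has $J\le\pi^n/\sqrt{d_1!\cdots d_k!}$. Theorem 1 then gives the upper bound.

For the lower bound, let $S$ be the vertex set of an $n$-simplex in a triangulation, and let $w$ be uniform on $S$. The marginal $w^{(i)}$ of $w$ on the $i$th factor is a distribution on the vertices of $\Delta^{d_i}$. By Lemma 3 and the AM–GM inequality, $\det\operatorname{Cov}(w^{(i)})\le(d_i+1)^{-(d_i+1)}$.

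The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Using Lemma 3 again,
$$\frac{D(S)^2}{(n+1)^{n+1}}=\det\operatorname{Cov}(w)\le\prod_i(d_i+1)^{-(d_i+1)} .$$
We have $(d+1)^{d+1}/d!=\prod_{j=1}^d(1+1/j)^{j+1}$, which lies between $e^d$ and $(d+1)e^d$. Hence
$$D(S)^2\le\frac{(n+1)\,e^n\,n!}{\prod_ie^{d_i}d_i!}=(n+1)M .$$
The product has volume $1/\prod_id_i!$, so the values $D(S)$ sum to $M$ over any triangulation. The triangulation therefore has at least $M/\sqrt{(n+1)M}=\sqrt{M/(n+1)}$ simplices.

(b) Let $V$ be the vertex set of $P$. By Theorem 1 and Lemma 10, $\tau(P^k)\le J(V)^k\sqrt{n!}$, and $J(V)$ is finite.

Conversely, after an affine map we may assume that $P\subseteq[0,1]^d$. By Lemma 6, each simplex in $P^k$ has volume at most $2^{-n}H_n$. Hence $\tau(P^k)\ge2^n\operatorname{vol}(P)^k/H_n$. The logarithms of both bounds are $\frac12n\ln n+\mathcal O(n)$. ∎

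## D Section 5: Cubical complexes

**Proof of Proposition 9.** Draw one independent Gumbel perturbation for each vertex of the complex. Identify each $n$-cube with $[0,1]^n$, and triangulate it by Algorithm 1 using the perturbations of its own vertices. The result does not depend on the identification, because regular subdivisions are preserved by affine isomorphisms.

If two cubes share a face $F$, then both triangulations restrict to the regular triangulation of $F$ defined by the perturbations on its vertices. So the triangulations almost surely fit together into a simplicial subdivision of the complex. By Theorem 1 and linearity of expectation, its expected size is at most $m\,\pi^n\sqrt{n!/(n+1)}$, and some outcome is no larger.

The torus is a product of $n$ cycles of length $3$. This is a pure cubical complex with $3^n$ vertices and $3^n$ cubes, which gives the last statement. ∎
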